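# Tight Conditional Bounds for Tuning the Detection of Aberrant Linking Behavior

Claude

*Autonomous unpublished manuscript*

**Keywords:** Aberrant Linking Behavior, Markov Random Fields, Directed Networks, Modularity, Hyperparameter Tuning, Parametric Minimum Cut, Fine-Grained Complexity.

**Abstract:** Hochbaum, Spaen and Velednitsky detect aberrant agents in a directed network with a Markov Random Field (MRF) that is solved in the time of one minimum cut. They choose its three hyperparameters, namely the percentage of priors, the trade-off parameter and the threshold, by searching for a partition of high asymmetric modularity. We determine how far this search can be improved. On sparse $n$-vertex graphs with polynomially bounded integer weights, the best setting can be found in time $n^{4+o(1)}$, with ties in the MRF resolved towards the largest solution. Under the Strong Exponential Time Hypothesis (SETH), time $O(n^{4-\varepsilon})$ does not suffice even to distinguish a best modularity of at least $1-1/n$ from one of at most $1/n$. For $k$ given priors that are multiples of $1/K$, with $k$ and $K$ fixed powers of $n$, the corresponding bound is $k^2Kn^{1+o(1)}$, again tight under SETH. With priors and weights written in binary, the same distinction is NP-hard. So is deciding whether two given vertices ever separate along the fused lasso path of a weighted graph.

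## 1 INTRODUCTION

Spam sites, fake profiles and dubious news sources receive few links from normal agents. Hochbaum, Spaen and Velednitsky (2019) turn this observation into a detection method. They score the agents by solving a convex Markov Random Field (MRF) problem and label as aberrant those whose score reaches a threshold. They evaluate the labeling with an asymmetric variant of modularity, which they prove NP-hard to maximize.

The method has three hyperparameters. The percentage $p$ determines which agents receive a prior label, the trade-off parameter $\lambda$ weighs the priors against the links, and the threshold $\tau$ converts scores to labels. The reported modularity is the best over 200 adaptively chosen pairs $(p,\lambda)$ and all thresholds. Thus each MRF is solved exactly, while the search around it is heuristic. We ask what it costs to give that search a guarantee.

There is reason to hope that it costs little. For fixed $p$ and $\lambda$, the partitions are nested, and all of them are found in the time of one minimum cut (Gallo et al., 1989; Hochbaum, 2001). On path graphs, the solution of the closely related fused lasso has only polynomially many pieces as a function of $\lambda$ (Hoefling, 2010; Bento et al., 2018; Nitayanont et al., 2024).

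On the other hand, parametric cuts that are not nested can be exponentially numerous (Carstensen, 1983; Mulmuley, 1999), even with two monotone parameters (Allman et al., 2022). Optimizing over one parameter can also be hard. Disser and Skutella (2019) encode NP-hard questions in the course of flow algorithms. Sugishita and Carvalho (2025) do so in bilevel linear programs with one upper-level variable, whose digits represent a truth assignment.

Two recent results are closest to ours. Klimm et al. (2026) show that choosing one contract parameter for a quadratic program over a cut-based polymatroid is NP-hard, although their objective has a fully polynomial approximation scheme. Sharma (2026) shows that deciding whether a Lasso penalty attains zero validation loss is NP-complete, without a constant additive gap. Both reductions use exponentially large numbers. They do not bound the cost of tuning with binary priors and polynomial weights, which is our main case.

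This paper establishes the following.

1. With the degree-based priors of Hochbaum et al., exact tuning takes time $n^{4+o(1)}$ on sparse graphs with polynomial weights, if the largest optimal MRF solution is used. Under SETH, the exponent 4 is optimal even for distinguishing modularity $1-1/n$ from $1/n$. Unconditionally, listing the attainable partitions can require $\Omega((n/\log n)^3)$ calls to the MRF solver on weighted graphs.
2. With $k\le n^\kappa$ given priors that are multiples of $1/K$, where $K\le n^\gamma$, $0<\kappa\le1$ and $\gamma\ge0$, the optimal exponent on the same graphs is $1+2\kappa+\gamma$ under SETH.
3. With numbers written in binary, the same gap is NP-hard, even when the weights are symmetric and every vertex has a prior. In contrast, PageRank, TrustRank and AntiTrustRank can be tuned exactly in polynomial time.

These bounds are not inherited from the hardness of maximizing modularity. In every graph we construct, a partition of modularity at least $1-1/n$ is found by inspection. The difficulty is to decide whether the MRF ever produces such a partition.

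Section 2 defines the tuning problem, and section 3 gives the upper bounds. Section 4 describes three gadgets, which section 5 combines into the lower bounds. Section 6 concludes. The proofs are in the appendix.

## 2 PRELIMINARIES

**Notation.** The network is a directed graph with vertex set $V$, $n$ vertices, $m$ arcs and positive integer weights $w_{ij}$ of total $W$. It is *sparse* if $m=O(n)$. A set $S\subseteq V$ defines the aberrant cluster $C_1=S$ and the normal cluster $C_0=V\setminus S$. With $W_{ab}$ the weight of the arcs from $C_a$ to $C_b$, the modularity of Hochbaum et al. is

$$Q(S)=\frac{4\left(W_{00}W_{11}-\frac34W_{01}^2\right)}{W^2}\le 1. \qquad\text{(AsymMod)}$$

An *edge* of weight $w$ is a pair of opposite arcs, each of weight $w$. Any other arc that we add is called *one-way*. Weights of parallel arcs are summed.

**Priors.** Each vertex in $V_{\rm prior}\subseteq V$ has a prior $c_i\in[0,1]$. We consider two sources of priors.

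*Given priors* are part of the input. There are $k\ge1$ of them, and they have *resolution* $K$ if all are multiples of $1/K$.

*Degree-based priors* are those of Hochbaum et al. The vertices are sorted by decreasing $\Delta_i=d_i^{\rm out}-d_i^{\rm in}$, the difference of the weighted degrees, with a fixed rule for ties. For $p\in[0,\frac12]$ and $n_{\rm prior}=\lfloor pn\rfloor$, the first $n_{\rm prior}$ vertices get prior 1 and the last $n_{\rm prior}$ get prior 0.

**Output.** For $\lambda>0$, the scores $x$ are an optimal solution of

$$\min_{x\in[0,1]^V}\ \lambda\sum_{i\in V_{\rm prior}}(x_i-c_i)^2+\sum_{(i,j)}w_{ij}(x_j-x_i)^+ . \qquad\text{(MRF)}$$

A threshold $\tau\in(0,1]$ gives the cluster $C_1=\{i:x_i\ge\tau\}$. Hochbaum et al. rescale $\lambda$ and use the distinct scores as thresholds. This yields the same partitions, apart from the trivial ones of modularity 0.

**Tuning.** A *setting* is a pair $(\lambda,\tau)$ for given priors and a triple $(p,\lambda,\tau)$ for degree-based priors. A set is *attainable* if some setting produces it from the coordinatewise largest optimal solution. *Exact tuning* finds an attainable set of maximum modularity, together with its setting.

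Our lower bounds concern an easier problem, which does not depend on how ties in (MRF) are resolved. *Gap tuning* distinguishes two cases:

- **Yes:** for some setting, every optimal solution gives $Q\ge1-1/n$.
- **No:** for every setting, every optimal solution gives $Q\le1/n$.

**Hypothesis.** SETH (Impagliazzo and Paturi, 2001) states that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. Our reductions are deterministic, so the randomized form of SETH excludes randomized algorithms as well.

**Minimum Cuts.** The *force* on vertex $i$ is $f_i=2\lambda(c_i-\tau)$ if $i$ has a prior, and $f_i=0$ otherwise. Define

$$E(S)=W_{01}(S)-\sum_{i\in S}f_i .$$

A *minimizer* is a set that minimizes $E$. The largest minimizer is found with one minimum cut computation. The following is a form of the threshold theorem of Hochbaum (2001). We include its short proof.

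**Claim 1.** *For every optimal $x$ and every $\tau\in(0,1]$, the set $\{i:x_i\ge\tau\}$ is a minimizer. There is a largest optimal solution, and its threshold sets are the largest minimizers.*

Given $S$, let $\sigma_i=+1$ for $i\in S$ and $\sigma_i=-1$ otherwise. The *pull* on a set $Y$ is $E(S\setminus Y)-E(S\cup Y)$. It is the sum of three kinds of terms:

- the forces on the vertices of $Y$;
- $w\sigma_j$ for each edge of weight $w$ between $Y$ and a vertex $j\notin Y$;
- a term of absolute value at most $w$ for each one-way arc of weight $w$ that enters or leaves $Y$.

If $S$ is a minimizer, then every $Y\subseteq S$ has nonnegative pull, and every $Y$ disjoint from $S$ has nonpositive pull. We use this fact throughout.

## 3 EXACT TUNING

With priors of resolution $K$, the forces enter $E(S)$ only through two bounded integers. This limits the number of attainable sets, and standard optimization tools list them.

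**Claim 2.** *With $k$ given priors of resolution $K$, at most $(k+1)(kK+1)$ sets are attainable. They can be listed, with their settings, by $k^2K\log^{O(1)}(2WkK)$ minimum cut computations. If $W$ and $K$ are polynomial in $n$, exact tuning takes time $k^2K(n+m)^{1+o(1)}$.*

For degree-based priors, we apply claim 2 with $K=1$ to each value of $n_{\rm prior}$. The value $n_{\rm prior}=0$ gives only $C_1=V$.

**Corollary 1.** *With degree-based priors, $O(n^3)$ sets are attainable. If $W$ is polynomial in $n$, exact tuning takes time $n^3(n+m)^{1+o(1)}$.*

The bound in claim 2 is exponential in the number of bits of a prior. The random-walk methods with which the MRF was compared have no such dependence.

**Claim 3.** *For PageRank, TrustRank and AntiTrustRank with rational priors, the best modularity over all attenuation factors in $[0,1)$ and all thresholds can be computed in polynomial time.*

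## 4 GADGETS

A *counter* makes $\lambda$ run through all assignments of some Boolean variables. *Leaves* drive the counter with few priors of low resolution. A *tester* converts a satisfying assignment into high modularity.

### 4.1 Counter

To obtain tight exponents, a counter with $2^\ell$ states must use forces whose ratios are not much larger than $2^\ell$. Fix positive integers $\ell$, $D$ and $\Lambda$. Let $A_0=B_0=0$, and for $r=1,\dots,\ell$ let

$$a_r=\lfloor(1+1/D)A_{r-1}\rfloor+1,\quad A_r=A_{r-1}+a_r,\qquad b_r=(D+2)^{r-1},\quad B_r=B_{r-1}+b_r .$$

Since $A_r+1\le(2+1/D)(A_{r-1}+1)$, we have

$$A_\ell<(2+1/D)^\ell\le2^{\ell+\ell/D}. \tag{1}$$

The counter has vertices $s$, $t$ and $y_r,\bar y_r$ for $r=1,\dots,\ell$. We assign them the *slopes* $3A_\ell$, $-3A_\ell$, $a_r$ and $-a_r$, respectively. The edges are:

- $\{y_r,t\}$ and $\{\bar y_r,s\}$, of weight $2\Lambda B_\ell a_r$, for each $r$;
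- $\{y_r,\bar y_j\}$ and $\{\bar y_r,y_j\}$, of weight $\Lambda a_rb_j$, for all $r<j$.

For $\xi\in\{\pm1\}^\ell$, let

$$\Theta(\xi)=\Lambda\Big(2B_\ell+\sum_r\xi_rb_r\Big)\in[\Lambda B_\ell,\,3\Lambda B_\ell].$$

The *block* of a vertex consists of that vertex and its leaves, if it has any (section 4.2).

**Claim 4.** *Let $S$ be a minimizer that splits no block of a counter vertex. Suppose that the pull on each such block, with the counter edges left out, differs by less than $\Lambda$ from $\Theta(\xi)$ times its slope. Then $\sigma_s=1$, $\sigma_t=-1$, and $\sigma_{y_r}=-\sigma_{\bar y_r}=\xi_r$ for all $r$.*

### 4.2 Leaves

Let $M\ge4$ be a power of two, and let $T=MK/2+1$. A *leaf* is a new vertex joined to another vertex, its *host*, by an edge of weight $4\Lambda B_\ell MK$. We use the values

$$\tau^*=\frac{T}{MK},\qquad\lambda(\xi)=\frac{MK\,\Theta(\xi)}{2}. \tag{2}$$

At these values, a vertex with prior $j/K$ has force $(Mj-T)\Theta(\xi)$. The threshold is slightly above $1/2$, so opposite priors almost cancel. As a result, $O(M)$ leaves can represent any integer slope of absolute value up to $M^2K$.

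**Claim 5.** *For every integer $a$, there is a list of fewer than $M+4|a|/(MK)$ priors of resolution $K$ whose forces at (2) sum to $a\Theta(\xi)$ for every $\xi$. At (2), a leaf whose other arcs have total weight less than $\Lambda$ lies on the side of its host in every minimizer.*

### 4.3 Tester

Simulating a monotone circuit with geometrically scaled capacities goes back to Goldschlager et al. (1982). Our tester must in addition be harmless at every unintended setting. This includes settings at which the counter fails or the forces overwhelm the gates.

Let $\psi$ be a CNF formula with variables $X_1,\dots,X_\nu$ and $\rho$ further variables. The *ports* are $2\nu$ vertices that represent the literals $X_i$ and $\bar X_i$. We enumerate the further variables inside the circuit, following the splitting technique of Williams (2005). The circuit has four levels.

1. For each clause, an OR gate reads its port literals. For each $i\le\nu$, there is a gate $X_i\wedge\bar X_i$.
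2. For each of the $2^\rho$ assignments of the further variables, an AND gate reads the clauses that this assignment does not already satisfy. The gate $\mathsf{bad}$ is the OR of the $\nu$ gates $X_i\wedge\bar X_i$.
3. The gate $\mathsf{sat}$ is the OR of the $2^\rho$ assignment gates.
4. The gate $\mathsf{out}$ is $\mathsf{sat}\vee\mathsf{bad}$.

An OR without inputs is replaced by $X_1\wedge\bar X_1$, and an AND without inputs by $X_1\vee\bar X_1$. Let $L$ be the number of wires, and let $\omega_j=(5L)^{5-j}$.

Each gate becomes a vertex. A gate of level $j$ with $r$ inputs has an edge of weight $\omega_j$ to each input. If $r>1$, it also has an edge of weight $(r-1)\omega_j$ to its *anchor*, which is $s$ for an OR gate and $t$ for an AND gate. Together, these edges weigh less than $(5L)^5$.

Finally, we add two *pairs* of vertices, $\{u,u'\}$ and $\{v,v'\}$, and the following edges:

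- $\{u,\mathsf{out}\}$ and $\{v,\mathsf{bad}\}$, of weight 3;
- $\{u,v\}$, of weight 2;
- $\{u,u'\}$ and $\{v,v'\}$, of weight $Z=nR$.

Here $R$ is the total weight of all other arcs of the finished graph, so $Z$ is chosen last. This is the *symmetric tester*. The *directed tester* also has the one-way arcs $(u,v)$ of weight 2 and $(v',v)$ of weight 3.

The *tester vertices* are the gates and $u,u',v,v'$. They are incident to no other arcs. The rest of the graph is arbitrary.

**Claim 6.** *Let $S$ be a minimizer, and assume one of the following.*

*(a) The tester is symmetric, and all tester vertices have the same force.*

*(b) The tester is directed, $f_{v'}\ge0$, and every tester vertex has force $0$ or $f_{v'}$.*

*If $\psi$ is unsatisfiable, then $\sigma_u=\sigma_v$ and $Q(S)\le1/n$. Suppose instead that all tester forces are zero, that $\sigma_s=1$ and $\sigma_t=-1$, and that the ports in $S$ are exactly the true port literals of a satisfying assignment. Then $u\in S$, $v\notin S$ and $Q(S)\ge1-1/n$.*

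## 5 LOWER BOUNDS

### 5.1 Degree-based Priors

Our main result shows that corollary 1 has the right exponent on sparse graphs.

**Claim 7.** *Assume SETH. For every $\varepsilon>0$ there is a constant $C$ such that gap tuning with degree-based priors cannot be solved in time $O(n^{4-\varepsilon})$ on sparse graphs with $W\le n^C$. This remains true if $p$ is restricted to any subinterval of $[0,\frac12]$ that contains $[\frac14,\frac12]$.*

The reduction splits $4\mu$ variables into three groups, in a graph with roughly $2^\mu$ vertices. The parameter $\lambda$ sets $2\mu$ variables through the counter. The percentage $p$ sets another $\mu$, because the degree order releases new priors along a Gray code. The tester enumerates the remaining $\mu$.

The claim covers the range of 1 to 50 percent searched by Hochbaum et al. It applies to every procedure that returns a partition produced by some setting, including Bayesian optimization. Under SETH, if such a procedure runs in time $O(n^{4-\varepsilon})$, then on some graphs it returns modularity at most $1/n$ although $1-1/n$ is attainable.

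The construction also has an unconditional consequence.

**Corollary 2.** *For infinitely many $n$, some sparse weighted graph with degree-based priors has $\Omega((n/\log n)^3)$ attainable sets, none of which contains another. Each of them requires a different pair $(p,\lambda)$.*

### 5.2 Given Priors of Bounded Resolution

Each of the three factors in the running time of claim 2 is necessary.

**Claim 8.** *Assume SETH, and fix rationals $\kappa\in(0,1]$, $\gamma\ge0$ and $\varepsilon>0$. There is a constant $C$ such that gap tuning cannot be solved in time $O(n^{1+2\kappa+\gamma-\varepsilon})$ on sparse graphs with symmetric weights, $W\le n^C$, and at most $n^\kappa$ given priors of resolution at most $n^\gamma$.*

For example, take $\kappa=1$ and $\gamma=0$, so that the priors are binary. A fixed value of $\lambda$ gives at most $n+1$ partitions, and varying $\lambda$ gives $O(n^2)$. One might expect about $n$ parametric cut computations to suffice. Claim 8 shows that the time of $n^{2-o(1)}$ separate minimum cuts is needed.

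### 5.3 Given Priors of Unbounded Resolution

**Claim 9.** *With weights and rational priors written in binary, gap tuning is NP-hard, even if the weights are symmetric and every vertex has a prior. Under the same restrictions, it is NP-hard to decide whether two given vertices $u$ and $v$ have $x_u\ne x_v$ for some $\lambda>0$.*

Under these restrictions the objective is $\lambda\sum_i(x_i-c_i)^2+\sum_{\{i,j\}}w_{ij}|x_i-x_j|$, and the constraints $0\le x_i\le1$ are redundant. This is the fused lasso signal approximator on a weighted graph, also known as total variation denoising. By claim 2, the superpolynomial resolution in claim 9 cannot be avoided unless P = NP.

In all three reductions, modularity serves only to reveal whether $u$ and $v$ are separated. The bounds therefore also hold for deciding whether some setting classifies two labeled agents correctly, with $u$ aberrant and $v$ normal.

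## 6 CONCLUSIONS

We studied the hyperparameter search that surrounds the MRF method for detecting aberrant agents. On sparse graphs with polynomial weights, listing every attainable partition is optimal under SETH, up to a factor $n^{o(1)}$. Accepting a much worse modularity does not lower the exponent. When priors and weights are written in binary, the search is NP-hard, whereas it is polynomial for the three random-walk methods.

These are worst-case statements, and they do not contradict the good performance observed with 200 trials. Our graphs rely on arc weights, and the degree $C$ of the polynomial bound depends on $\varepsilon$. The optimal exponent for unit weights remains open.

## REFERENCES

Allman, M., Lo, V., and McCormick, S. T. (2022). Complexity of source-sink monotone 2-parameter min cut. *Operations Research Letters*, 50(1):84–90.

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer, second edition.

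Bento, J., Furmaniak, R., and Ray, S. (2018). On the complexity of the weighted fused lasso. arXiv:1801.04987.

Carstensen, P. J. (1983). Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26(1):64–75.

Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of FOCS 2022*.

Disser, Y. and Skutella, M. (2019). The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1).

Gallo, G., Grigoriadis, M. D., and Tarjan, R. E. (1989). A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18(1):30–55.

Goldschlager, L. M., Shaw, R. A., and Staples, J. (1982). The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21(1):105–111.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

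Hochbaum, D. S. (2001). An efficient algorithm for image segmentation, Markov random fields and related problems. *Journal of the ACM*, 48(4):686–701.

Hochbaum, D. S., Spaen, Q., and Velednitsky, M. (2019). Detecting aberrant linking behavior in directed networks. In *Proceedings of IC3K 2019*, pages 72–82.

Hoefling, H. (2010). A path algorithm for the fused lasso signal approximator. *Journal of Computational and Graphical Statistics*, 19(4):984–1006.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375.

Klimm, M., Lippke, P., and Warode, P. (2026). The complexity of continuous contract design over polymatroids. arXiv:2611.04934.

Mulmuley, K. (1999). Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, 28(4):1460–1509.

Nitayanont, T., Lu, C., and Hochbaum, D. S. (2024). Path of solutions for fused lasso problems. In *Proceedings of ICPRAM 2024*.

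Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

Sugishita, N. and Carvalho, M. (2025). Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S., and Sidford, A. (2023). A deterministic almost-linear time algorithm for minimum-cost flow. In *Proceedings of FOCS 2023*.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3):357–365.

## APPENDIX

**Proof of Claim 1.** Fix $\lambda$, and write $E_\tau$ for $E$. The objective of (MRF) equals

$$\lambda\sum_{i\in V_{\rm prior}}c_i^2+\int_0^1E_\tau(\{i:x_i\ge\tau\})\,d\tau .$$

The function $W_{01}$ is submodular, and the forces do not increase with $\tau$. Hence, for $\tau'\le\tau$,

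$$E_{\tau'}(S\cup S')+E_\tau(S\cap S')\le E_{\tau'}(S')+E_\tau(S).$$

So if $S$ minimizes $E_\tau$ and $S'$ minimizes $E_{\tau'}$, then $S\cup S'$ minimizes $E_{\tau'}$. It follows that there is a largest minimizer $S_\tau$, and that $S_\tau\subseteq S_{\tau'}$. For $\tau'$ just below $\tau$, the set $S_{\tau'}$ is constant. By continuity it minimizes $E_\tau$, so it equals $S_\tau$.

The sets $S_\tau$ are therefore the threshold sets of a vector $\bar x$. This vector minimizes the integrand at every $\tau$, so it is optimal. Any other optimal $x$ minimizes the integrand at almost every $\tau$. Its threshold set is constant on a left neighborhood of each $\tau\in(0,1]$, so by continuity it is a minimizer at every such $\tau$. In particular, $x\le\bar x$. □

**Proof of Claim 2.** The *signature* of $S$ is the pair of integers

$$g(S)=|S\cap V_{\rm prior}|\in[0,k],\qquad J(S)=K\sum_{i\in S\cap V_{\rm prior}}c_i\in[0,kK].$$

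With $\alpha=2\lambda\tau$ and $\beta=2\lambda/K$, we have $E(S)=W_{01}(S)+\alpha g(S)-\beta J(S)$. The settings correspond to the points with $0<\alpha\le K\beta$.

Suppose that two attainable sets have the same signature. Each minimizes $W_{01}$ among the sets with that signature, so they define the same affine function of $(\alpha,\beta)$. Each is then a minimizer at a point where the other is the largest minimizer. Hence they are equal, which proves the count.

To list the sets, we use the following result (Grötschel et al., 1988, sections 6.4 and 6.5). Let a polyhedron in $\mathbb R^d$ be defined by rational inequalities of encoding length at most $b$ each, and be given by a separation oracle. In time polynomial in $d$ and $b$, counting an oracle call as one step, one can decide whether a linear function of encoding length at most $b$ has a maximum on it. If it does, one can find a relative interior point of the optimal face within the same bound.

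We apply this to

$$\Pi=\{(\alpha,\beta,e):\ 0\le\alpha\le K\beta,\ \ e\le W_{01}(S)+\alpha g(S)-\beta J(S)\text{ for all }S\}.$$

Here $d=3$ and $b=O(\log(2WkK))$, and separation is a minimum cut problem. For each possible signature $(g,J)$, maximize $e-\alpha g+\beta J$ over $\Pi$. If the maximum exists, take a relative interior point of the optimal face. If that point has $\alpha>0$, record the largest minimizer there. Every recorded set is attainable.

Conversely, let $S$ be the largest minimizer at a setting $(\alpha,\beta)$, and let $(g,J)$ be its signature. On $\Pi$, the objective for $(g,J)$ is at most $W_{01}(S)$. Equality holds exactly where $S$ is a minimizer and $e=E(S)$. So the optimal face projects bijectively onto the region of the cone $0\le\alpha\le K\beta$ in which $S$ is a minimizer.

Every other minimizer at $(\alpha,\beta)$ is a subset of $S$. It thus has either a smaller $g$ or the same affine function as $S$. At $(\alpha-\delta,\beta)$, for small $\delta>0$, the set $S$ is therefore strictly better than every set with a different affine function. This point is interior to the cone, so the region is two-dimensional. At each of its interior points, every minimizer has the same affine function as $S$, and hence the signature $(g,J)$. Since signatures determine attainable sets, the recorded set is $S$.

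A maximum flow with integer capacities at most $U$ can be computed in time $(n+m)^{1+o(1)}\log^{O(1)}(2U)$ (Chen et al., 2022), also deterministically (van den Brand et al., 2023). When $W$ and $K$ are polynomial in $n$, all our capacities have polylogarithmic length. Evaluating $Q$ on a recorded set takes near-linear time. □

**Proof of Claim 3.** For attenuation factor $\alpha<1$, the stationary vector is $(1-\alpha)\,r(I-\alpha P)^{-1}$. Here $r$ is the restart distribution, and $P$ is the transition matrix of the graph or its reverse, with empty rows replaced by $r$. The determinant of $I-\alpha P$ is positive on $[0,1)$.

By Cramer's rule, the difference of two scores has the sign of a polynomial in $\alpha$ of degree less than $n$. Its rational coefficients are computable in polynomial time. All sign patterns that a family of rational univariate polynomials takes on an interval can be listed in polynomial time (Basu et al., 2006, chapter 10). Each pattern fixes the order of the scores, and hence at most $n+1$ threshold sets. We evaluate $Q$ on all of them. □

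**Proof of Claim 4.** The counter edges at $s$ have total weight $2\Lambda B_\ell A_\ell$. The pull on the block of $s$ therefore exceeds

$$3A_\ell\Lambda B_\ell-2\Lambda B_\ell A_\ell-\Lambda\ge0 .$$

So $\sigma_s=1$, and symmetrically $\sigma_t=-1$.

We proceed by downward induction on $r$. Suppose the claim holds for all $j>r$. The term $a_r\Theta(\xi)$, the edge to $t$ and the edges to $\bar y_j$ with $j>r$ contribute to the pull on the block of $y_r$ the amount

$$a_r\Theta(\xi)-2\Lambda B_\ell a_r-\Lambda a_r\sum_{j>r}\xi_jb_j=\Lambda a_r\sum_{j\le r}\xi_jb_j .$$

The remaining counter edges at $y_r$ have total weight $\Lambda b_rA_{r-1}$. Hence $\xi_r$ times the pull exceeds

$$\Lambda\big[a_r(b_r-B_{r-1})-b_rA_{r-1}\big]-\Lambda .$$

We have $B_{r-1}<b_r/(D+1)$ and $a_r>(1+1/D)A_{r-1}$. So the bracket is a positive integer, and $\sigma_{y_r}=\xi_r$. The same computation with all signs reversed gives $\sigma_{\bar y_r}=-\xi_r$. □

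**Proof of Claim 5.** The integer $T$ is odd, so it is invertible modulo $M$. Let $g$ be the least integer with $g\ge4|a|/(MK)$ and $gT\equiv-a\pmod M$. Then $g<M+4|a|/(MK)$.

Both $T$ and $MK-T$ are at least $MK/4$, so $-gT\le a\le g(MK-T)$. Thus $J=(a+gT)/M$ is an integer in $[0,gK]$. Write $J=j_1+\dots+j_g$ with integers $0\le j_i\le K$. The priors $j_i/K$ have total force $(MJ-gT)\Theta(\xi)=a\Theta(\xi)$.

At (2), every force has absolute value at most $MK\Theta(\xi)\le3\Lambda B_\ell MK$. The weight of the edge from a leaf to its host exceeds this by at least $\Lambda$. That edge therefore determines the sign of the pull on the leaf. □

**Proof of Claim 6.** *The pairs are not split.* Under (a) or (b), the two forces in a pair are both nonnegative or both nonpositive. Suppose a pair is split. In the first case move its member in $C_0$ to $C_1$, and in the second case move its member in $C_1$ to $C_0$. This saves $Z$ and costs at most $R<Z$, a contradiction.

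*Modularity.* If the pairs lie on the same side, then $\min(W_{00},W_{11})\le R$. Since $W=(4n+1)R$, this gives $Q\le4R/W<1/n$. If they lie on opposite sides, then $W_{00},W_{11}\ge2Z$ and $W_{01}\le R$, so

$$Q\ge\frac{16n^2-3}{(4n+1)^2}\ge1-\frac1n .$$

*Gates under small forces.* Suppose that all gate forces have absolute value at most 1. For a gate of level $j$ with $r$ inputs, the inputs and the anchor contribute an odd multiple of $\omega_j$ to the pull. All other terms sum to at most $L\omega_{j+1}+3+1<\omega_j$ in absolute value. Hence

$$\sigma_{\rm gate}=\operatorname{sign}\Big(\sum_{\text{inputs }i}\sigma_i+(r-1)\sigma_{\rm anchor}\Big). \tag{3}$$

With $+1$ read as true, the gate computes OR if its anchor has sign $+1$, and AND otherwise.

*The satisfying case.* Under the hypotheses of the second assertion, (3) gives $\sigma_{\sf out}=1$ and $\sigma_{\sf bad}=-1$. The one-way arc $(u,v)$, if present, can only increase the pull on $\{u,u'\}$. That pull is at least $3-2>0$, so $u\in S$. The pull on $\{v,v'\}$ is then $-3+2<0$, so $v\notin S$.

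*Separation implies small forces.* For the first assertion, suppose that $\sigma_u\ne\sigma_v$. We show that $\psi$ is satisfiable. Let $F_u$ and $F_v$ be the total forces on the two pairs. Under (a), $F_u=F_v$. Under (b), $0\le F_u\le2F_v$. In both cases, every gate force has absolute value at most $|F_v|$.

If $u\in S$ and $v\notin S$, the pulls on the pairs give

$$F_u+3\sigma_{\sf out}-2\ge0,\qquad F_v+3\sigma_{\sf bad}+2\le0 .$$

So $F_u\ge-1$ and $F_v\le1$. Under either (a) or (b), it follows that $|F_v|\le1$ and $F_u-F_v\le1$. Subtracting the two inequalities then gives $\sigma_{\sf out}\ne\sigma_{\sf bad}$.

Suppose instead that $u\notin S$ and $v\in S$. Under (b), the pull on $\{u,u'\}$ is at least $F_u-3+2+2>0$, which is impossible. Under (a), the preceding argument applies with the pairs exchanged.

In every case, (3) holds and $\sigma_{\sf out}\ne\sigma_{\sf bad}$.

*Separation implies satisfiability.* If $\sigma_s=\sigma_t$, then all gates compute OR or all compute AND. Both $\mathsf{bad}$ and $\mathsf{out}$ are reachable from every port in the circuit, so they would agree. Hence $\sigma_s=-\sigma_t$.

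The equations (3) are preserved when all signs are reversed, so we may assume $\sigma_s=1$. The circuit is then evaluated correctly on the signs of the ports. Since $\mathsf{out}=\mathsf{sat}\vee\mathsf{bad}$ differs from $\mathsf{bad}$, the gate $\mathsf{sat}$ is true and $\mathsf{bad}$ is false. So no variable has two true literals. Where both literals are false, make one of them true. By monotonicity, $\mathsf{sat}$ remains true. Thus $\psi$ is satisfiable. □

**Proof of Claim 7.** We may assume $\varepsilon<1$. Let $\psi$ be a $q$-CNF formula on $N=4\mu$ variables, adding up to three unused variables if necessary. After removing duplicates, it has polynomially many clauses. Set

$$\ell=2\mu,\qquad K=1,\qquad M=2^{\mu+2},\qquad D=\lceil16/\varepsilon\rceil .$$

*The core.* The core consists of the counter, $2\mu$ further vertices $z_1,\bar z_1,\dots,z_\mu,\bar z_\mu$, and the directed tester with $\nu=3\mu$ and $\rho=\mu$. The ports are the vertices $y_r,\bar y_r,z_i,\bar z_i$. Let $n_c$ be the number of core vertices.

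*Two lists.* All other vertices form two ordered lists, $P_1$ and $P_0$, which are intended to receive priors 1 and 0. The list $P_1$ begins with a new vertex $o$.

For each counter vertex, apply claim 5 to its slope. Attach one leaf to it for each of the resulting priors, and place that leaf in the corresponding list. Also give each $z_i$ one leaf in $P_1$, and each $\bar z_i$ one leaf in $P_0$.

Let $h$ be the sum of $2^{\mu+1}$ and the numbers of vertices and arcs created so far. Extend both lists to length $h$ with new dummy vertices.

Next, let $\eta^0,\dots,\eta^{2^\mu-1}$ be a Gray code. That is, it lists $\{\pm1\}^\mu$, starting from the all-ones vector, so that consecutive vectors differ in one coordinate. Process its steps in order. When coordinate $i$ changes to $+1$, append two new leaves of $z_i$ to $P_1$ and two new leaves of $\bar z_i$ to $P_0$. When it changes to $-1$, do the same with $z_i$ and $\bar z_i$ exchanged.

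Finally, append dummy vertices to $P_0$ until $|P_0|=|P_1|+n_c$. Then $n=2|P_0|\le4h$.

*The degree order.* For $i\ge2$, add a one-way arc of weight $6(|P_1|-i+1)$ from the $i$th vertex of $P_1$ to $o$. For $i\ge1$, add a one-way arc of weight $6(|P_0|-i+1)$ from $o$ to the $i$th vertex of $P_0$. These arcs weigh less than $3n^2$ in total. We now set $\Lambda=(5L)^5+3n^2$, which fixes all remaining weights.

Edges do not affect $\Delta$. In the core, $\Delta_{v'}=3$, $\Delta_u=2$ and $\Delta_v=-5$, and all other values are 0. Also $\Delta_o\ge6|P_0|$. So the degree order is $P_1$, then the core starting with $v'$, then $P_0$ in reverse.

*The No case.* Since $n_{\rm prior}\le n/2=|P_0|$, no core vertex ever receives prior 0. If any core vertex receives prior 1, then $v'$ does. A prior of 1 gives the force $2\lambda(1-\tau)\ge0$. Thus condition (b) of claim 6 holds at every setting. By claims 1 and 6, an unsatisfiable $\psi$ gives a No instance.

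*The Yes case.* Fix any $\xi\in\{\pm1\}^{2\mu}$ and $0\le j<2^\mu$. Use the values (2) and $p=(h+2j)/n$, which lies in $[\frac14,\frac12]$. Exactly the first $h+2j$ vertices of each list have priors. In particular, all tester forces are zero.

Let $S$ be a minimizer. By claim 5, every leaf lies with its host. The tester edges and the arcs at $o$ contribute less than $\Lambda$, in absolute value, to the pull on the block of any host. Claim 4 therefore gives $\sigma_s=1$, $\sigma_t=-1$ and $\sigma_{y_r}=-\sigma_{\bar y_r}=\xi_r$.

Suppose that $z_i$ has $g_1$ leaves with prior 1 and $g_0$ leaves with prior 0. By construction, $g_1-g_0=\eta_i^j$ and $g_1+g_0<2^{\mu+1}=M/2$. The total force on its block is

$$\big(g_1(M-T)-g_0T\big)\Theta(\xi)=\Big(\frac M2\eta_i^j-g_1-g_0\Big)\Theta(\xi).$$

This has sign $\eta_i^j$ and absolute value at least $\Lambda$. Hence $\sigma_{z_i}=\eta_i^j$, and likewise $\sigma_{\bar z_i}=-\eta_i^j$.

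Every assignment of the $3\mu$ port variables is thus enforced by some setting. By claims 1 and 6, a satisfiable $\psi$ gives a Yes instance.

*Size.* By (1) and claim 5, the counter has $O(\mu(M+A_\ell/M))=O(\mu2^{\mu+2\mu/D})$ leaves. The tester has $2^\mu N^{O(1)}$ wires. So

$$2^\mu\le n\le2^{\mu+2\mu/D}N^{O(1)} .$$

The choice of $h$ gives $m=O(n)$ and $L\le n$. Moreover, $A_\ell$ and $B_\ell$ are at most $(D+2)^{2\mu}$. Hence $W\le n^C$, with $C$ depending only on $\varepsilon$. The graph is built in time near-linear in $n$.

An $O(n^{4-\varepsilon})$ algorithm for gap tuning would decide $\psi$ in time

$$2^{\mu(4-\varepsilon+8/D)}N^{O(1)}\le2^{(1-\varepsilon/8)N}N^{O(1)} .$$

This holds for every $q$, contradicting SETH. □

**Proof of Corollary 2.** Repeat the construction above with $D=\ell$, with $\rho=0$, and with $\psi$ a single clause over the $3\mu$ port variables. Now $A_\ell<(2+1/\ell)^\ell<2^{\ell+1}$, so $2^\mu\le n=O(\mu2^\mu)$.

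Each of the $2^{3\mu}=\Omega((n/\log n)^3)$ assignments gives an attainable set whose ports are exactly its true literals. No two of these sets are nested. The threshold sets for one pair $(p,\lambda)$ are nested, so they include at most one of them. □

**Proof of Claim 8.** Let $\chi=1+2\kappa+\gamma$. We may assume $\varepsilon<2\kappa$. Given a $q$-CNF formula $\psi$ on $N$ variables, set

$$\mu=N/\chi,\quad\rho=\lfloor\mu\rfloor,\quad\ell=\nu=N-\rho,\quad K=2^{\lfloor\gamma\mu\rfloor},\quad M=2^{\lceil\kappa\mu\rceil+2},\quad D=\Big\lceil\frac{2\chi^2}{\kappa\varepsilon}\Big\rceil .$$

Attach the symmetric tester to the counter, with ports $y_r,\bar y_r$ and $\Lambda=(5L)^5$. Give each counter vertex the leaves and priors that claim 5 provides for its slope. No other vertex has a prior.

All tester forces are zero at every setting, so condition (a) of claim 6 holds. At the values (2), claims 4 and 5 make the ports encode $\xi$, with $\sigma_s=1$ and $\sigma_t=-1$. By claims 1 and 6, the graph is a Yes instance if $\psi$ is satisfiable and a No instance otherwise.

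Since $\ell\le(2\kappa+\gamma)\mu+1$, the bound (1) gives

$$k=O\big(N(M+A_\ell/(MK))\big)=O(N2^{\kappa\mu+N/D}).$$

Before fixing $Z$, add isolated vertices until $n=N^c\,2^{\lceil\mu+N/(\kappa D)\rceil}$, for a sufficiently large integer constant $c$. Then $k\le n^\kappa$, $K\le n^\gamma$ and $m\le n$. As in claim 7, $W\le n^C$, with $C$ independent of $q$.

An $O(n^{\chi-\varepsilon})$ algorithm would decide $\psi$ in time

$$2^{N(1-\varepsilon/\chi+\chi/(\kappa D))}N^{O(1)}\le2^{N(1-\varepsilon/(2\chi))}N^{O(1)}$$

for every $q$, contradicting SETH. □

**Proof of Claim 9.** Given a 3-CNF formula $\psi$ on $N$ variables, take $\ell=\nu=N$, $\rho=0$, $D=1$ and $\Lambda=(5L)^5$. Attach the symmetric tester to the counter, with ports $y_r,\bar y_r$, and use no leaves. A counter vertex of slope $a$ gets the prior $\frac12+a/(6A_\ell)\in[0,1]$. Every tester vertex gets the prior $\frac12$. The graph has polynomial size, and all numbers have polynomial length. The objective is strictly convex, so $x$ is unique for each $\lambda$.

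Condition (a) of claim 6 holds at every setting. If $\psi$ is unsatisfiable, claims 1 and 6 show that the graph is a No instance. They also show that no threshold separates $u$ from $v$, so $x_u=x_v$ for every $\lambda$.

If $\xi$ satisfies $\psi$, take $\tau=\frac12$ and $\lambda=3A_\ell\Theta(\xi)$. The tester forces are zero, and each counter vertex has force $\Theta(\xi)$ times its slope. The tester edges at the counter weigh less than $\Lambda$. By claims 1, 4 and 6, we have $x_u\ge\frac12>x_v$, and the resulting partition has $Q\ge1-1/n$. □
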